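# A Short Proof of the Consistency Threshold for Subgroup-Invariance Tests: using Nearest Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koning and Hemerik showed that, in a generalized location model, an invariance test based on $M$ orthogonal transformations has power one at every level $\alpha\ge 1/M$ once the signal-to-noise ratio exceeds $\sqrt{2/(1-\delta)}$. Here $\delta$ is the "leak" of the transformations. The threshold is sharp at level $1/M$ for nonzero spherical noise in dimension at least two. We give a short proof by reading the test as a nearest-neighbour rule. Sufficiency and the boundary case follow from one triangle inequality, and necessity from one ray. The same argument handles the one-sided and the two-sided test.

The Monte Carlo version follows in a few lines, and the assumption $\delta<1$ is no longer needed. For one-sided tests based on a finite subgroup, under the same conditions on the noise, we also find the sharp threshold at all levels $\alpha\in[1/M,1)$.

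*keywords: group-invariance test; subgroup; consistency; group code; nearest-neighbour decoding*

## 1 Introduction

Permutation, sign-flipping and rotation tests compare a statistic with the values it takes on transformed copies of the data. They control size when the transformations form a group that preserves the null distribution (Lehmann and Romano, 2005). When this group is too large to enumerate, one can use a random sample from it (Dwass, 1957; Hemerik and Goeman, 2018) or one of its subgroups (Chung and Fraser, 1958).

Koning and Hemerik (2024), henceforth KH, proposed choosing the subgroup for its power. Their main result, Theorem 4, gives the signal-to-noise ratio at which the power reaches one in a location model. Their Theorems 5 and 6 are its two-sided and Monte Carlo versions. Together, these results show that a good subgroup can reach power one at a weaker signal than a random sample. Throughout, our numbering and comparisons refer to the arXiv version of KH dated November 2022.

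### 1.1 Current proof

The only proof of these results that we know of is the original one. It expresses the power through a minimum of affine functions of the noise, and bounds this minimum by the Cauchy–Schwarz inequality. That part is short. The remaining claims rest on three lemmas:

- The boundary case uses the Beta distribution of a coordinate of a random unit vector, obtained from the distribution of the sample correlation coefficient.
- The two-sided converse uses a long lemma which says that power one fixes the sign of the linear statistic. Its proof combines a max–min argument with the Beta distribution function.
- The Monte Carlo version uses a lemma on maxima of identically distributed variables, adapted from Dobriban (2022).

Related work addresses different questions. Dobriban (2022) gives sufficient conditions for asymptotic consistency with subadditive statistics. Koning (2023) studies the choice of subgroup in multiple testing. Li, Zhou and Zhang (2026) relate the power of regression permutation tests to a geometric separation of the permuted regressors.

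### 1.2 Contribution

We prove the three theorems without these lemmas. We view the signal and its transformed copies as points of equal norm. At its smallest level, the one-sided test rejects exactly when the data are closer to the signal than to every other copy. We therefore look at the *midpoint* between the signal and its nearest copy. If the noise is too short to reach the midpoint, the test rejects. If the noise reaches further, a ray from the midpoint leads to an open set of outcomes at which the test accepts. This ray also works for the two-sided test, so the sign of the statistic needs no separate analysis.

The ingredients are classical. Nearest-neighbour decoding succeeds within half the minimum distance of a code (Hamming, 1950), and Slepian (1968) introduced orbits of orthogonal groups as codes. KH already link the leak to such codes in order to select subgroups, but their proofs do not use this link. Ranking by distance to the signal is the same as ranking by Gaussian likelihood, an idea used by Lehmann and Stein (1949) and Koning (2023). Our triangle inequality is the geometric counterpart of the Cauchy–Schwarz step in KH. The saving lies in the boundary case and the converses, and in treating both tests at once.

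As a by-product, Section 5 gives the sharp threshold of one-sided subgroup tests at larger levels. The main proof does not depend on that section. The proofs of the theorems are in Appendix A.

## 2 Background: the model and the tests

In this section, we fix the setting, which is that of KH. Let $\mathcal H$ be the group of all $n\times n$ orthogonal matrices, and let $\mathcal G$ be a compact subgroup. We write $\overline H$ and $\overline G$ for uniform (Haar) draws from these groups, $\|\cdot\|$ for the Euclidean norm, and a prime for the transpose.

The data are $\mu\iota+\varepsilon$, where $\iota$ is a unit vector, $\mu\in\mathbb R$, and the distribution of $\varepsilon$ is $\mathcal G$-invariant. For $\overline G$ independent of $\varepsilon$, they have the same distribution as
$$X_{\overline G}=\mu\iota+\overline G\varepsilon .$$
For spherical noise, meaning $\mathcal H$-invariant noise, we use $X_{\overline H}=\mu\iota+\overline H\varepsilon$. As in KH, power is computed conditionally on $\varepsilon$, and a test is *consistent* if this power equals one. We therefore treat $\varepsilon$ as fixed, and write
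$$r=\|\varepsilon\|,\qquad \Sigma=\{x\in\mathbb R^n:\|x-\mu\iota\|=r\}.$$

Both $X_{\overline G}$ and $X_{\overline H}$ lie on the sphere $\Sigma$, and $X_{\overline H}$ is uniform on it. We need only two properties of uniform distributions.

- **(U1)** A nonempty relatively open subset of $\Sigma$, or of $\mathcal G$, has positive probability. Indeed, by compactness, finitely many equally likely copies of it cover the whole space.
- **(U2)** If $n\ge2$ and $r>0$, finite subsets of $\Sigma$ have probability zero. Indeed, $\Sigma$ then has infinitely many points, all of equal mass.

Let $\mathcal S\subseteq\mathcal G$ be a finite set that contains the identity $I$ and at least one other element. It need not be a group. For $\alpha\in(0,1)$, the test is
$$\phi_\alpha^{\mathcal S}(x)=\mathbb I\Big\{\#\{S\in\mathcal S: T(Sx)\ge T(x)\}\le\alpha|\mathcal S|\Big\}.$$
We say that it *rejects* at $x$ if this equals 1, and *accepts* otherwise. The one-sided test uses $T(x)=\iota'x$, and the two-sided test uses $T(x)=|\iota'x|$.

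For either statistic, define the signal strength and the leak by
$$\theta=T(\mu\iota),\qquad \delta_{\mathcal S}=\sup_{S\in\mathcal S\setminus\{I\}}T(S\iota),$$
and define $\delta_{\mathcal G}$ in the same way. For the one-sided test, $\theta=\mu$. For the two-sided test, $\theta=|\mu|$ and the leak is the quantity that KH denote by $\delta^{\mathrm{abs}}_{\mathcal S}$.

## 3 Generalized location model: the consistency threshold

In this section, we state Theorems 4 and 5 of KH as a single result.

**Theorem 1.** *The following hold for both the one-sided and the two-sided test.*

1. *If $\alpha\ge1/|\mathcal S|$ and $\theta\sqrt{1-\delta_{\mathcal S}}>\sqrt2\,r$, then $\mathbb E_{\overline G}\,\phi_\alpha^{\mathcal S}(X_{\overline G})=1$.*
2. *If $\alpha=1/|\mathcal S|$, $n\ge2$ and $r>0$, then $\mathbb E_{\overline H}\,\phi_\alpha^{\mathcal S}(X_{\overline H})=1$ if and only if $\theta\sqrt{1-\delta_{\mathcal S}}\ge\sqrt2\,r$. The "only if" part also holds when $n=1$ or $r=0$.*

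The constant has a simple meaning. Two unit vectors with inner product $\delta$ are at distance $\sqrt{2(1-\delta)}$. The condition therefore compares the length of the noise with half the distance from the signal to its nearest copy.

**Remark 1.** KH state the second claim under $\delta_{\mathcal S}<1$, which we do not need. They do not list the conditions $n\ge2$ and $r>0$. We use these only when $\theta\sqrt{1-\delta_{\mathcal S}}=\sqrt2\,r$, and there they cannot be dropped. To see this, suppose that equality holds and $\delta_{\mathcal S}<1$. If $r=0$, then $\mu=0$, the data are zero and the test accepts. If $n=1$ and $r>0$, then $\mathcal S=\{1,-1\}$, the test is one-sided and $\mu=r$, so the data are zero with probability $1/2$. These conditions thus remove only cases in which the claim is false.

**Remark 2.** The convention $I\in\mathcal S$ is implicit in the proof of KH. The first claim holds without it, since our proof shows that $T(Sx)<T(x)$ for all $x\in\Sigma$ and $S\in\mathcal S\setminus\{I\}$. The second claim requires it, as Example 1 shows.

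## 4 Generalized location model: subgroups versus Monte Carlo samples

In this section, we recover Theorem 6 of KH, along with its two-sided version. Let $M$ be an integer with $2\le M\le|\mathcal G|$. Let $\mathcal G_M$ consist of $I$ and $M-1$ uniform draws without replacement from $\mathcal G\setminus\{I\}$, independent of the data. If $\mathcal G$ is infinite, these are independent Haar draws, which are almost surely distinct and different from $I$.

**Theorem 2.** *Let $r>0$. The following hold for both the one-sided and the two-sided test.*

1. *If $\alpha\ge1/M$ and $\theta\sqrt{1-\delta_{\mathcal G}}>\sqrt2\,r$, then $\mathbb E_{\mathcal G_M}\mathbb E_{\overline G}\,\phi_\alpha^{\mathcal G_M}(X_{\overline G})=1$.*
2. *If $\alpha=1/M$ and $n\ge2$, then $\mathbb E_{\mathcal G_M}\mathbb E_{\overline H}\,\phi_\alpha^{\mathcal G_M}(X_{\overline H})=1$ if and only if $\theta\sqrt{1-\delta_{\mathcal G}}\ge\sqrt2\,r$. The "only if" part also holds when $n=1$.*

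For $n=1$ we have $\mathcal G_M=\{1,-1\}$, so the boundary case fails as in Remark 1. The comparison of the two tests is now immediate.

**Corollary 1.** *Let the noise be spherical, $n\ge2$, $r>0$ and $\alpha=1/M$, and let $\mathcal S$ be a subgroup of $\mathcal G$ of order $M$. The subgroup test is consistent at every ratio $\theta/r$ at which the Monte Carlo test is consistent. It is consistent at additional ratios if and only if $\delta_{\mathcal S}<\delta_{\mathcal G}$.*

*Proof.* By Theorems 1 and 2, the two sets of ratios are $[\sqrt{2/(1-\delta)},\infty)$ with $\delta=\delta_{\mathcal S}$ and $\delta=\delta_{\mathcal G}$, read as empty when $\delta=1$. These sets shrink strictly as $\delta$ grows, and $\delta_{\mathcal S}\le\delta_{\mathcal G}$. ∎

KH assume $\delta_{\mathcal G}<1$ in their second claim. This excludes $\mathcal G=\mathcal H$ for $n\ge2$, because some reflection fixes $\iota$. Theorem 2 covers this case: with nonzero spherical noise, the level $1/M$ test based on $\mathcal H_M$ has power below one at every signal strength. This agrees with the behaviour in their Figure 1.

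## 5 Generalized location model: larger significance levels

The second claim of Theorem 1 concerns the smallest level only. In this section, we extend it to larger levels, for one-sided tests based on a subgroup.

For $1\le k<|\mathcal S|$, let $\rho_k$ be the smallest radius of a closed ball that contains $S\iota$ for at least $k+1$ elements $S\in\mathcal S$. In coding theory this is called a list-decoding radius (see Zhang and Vatedka, 2022).

**Theorem 3.** *Let $\mathcal S$ be a finite subgroup of $\mathcal H$, let $1/|\mathcal S|\le\alpha<1$, and put $k=\lfloor\alpha|\mathcal S|\rfloor$. Suppose that $n\ge2$, $r>0$ and $\mu>0$. Then the one-sided test satisfies $\mathbb E_{\overline H}\,\phi_\alpha^{\mathcal S}(X_{\overline H})=1$ if and only if $\mu\rho_k\ge r$.*

**Example 1.** KH call a subgroup an *oracle subgroup* if $\iota'S\iota=0$ for all its elements $S\ne I$. The vectors $S\iota$ are then orthonormal. Any $k+1$ of them lie at squared distance $k/(k+1)$ from their mean $m$. Their average squared distance from a point $y$ is $k/(k+1)+\|y-m\|^2$. Hence $\rho_k^2=k/(k+1)$, and the condition in Theorem 3 becomes
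$$\mu/r\ge\sqrt{1+1/k}.$$
For $k=1$ this is the threshold $\sqrt2$ of Theorem 1.

For instance, the cyclic coordinate shifts of $\mathbb R^3$ form an oracle subgroup for $\iota=(1,0,0)'$, with threshold $\sqrt{3/2}$ at level $2/3$. Deleting $I$ and testing at level $1/2$ gives the same test. This is why the second claim of Theorem 1 needs $I\in\mathcal S$.

## 6 Discussion

We have shown that the consistency threshold of KH is the half-minimum-distance rule of decoding. Spherical symmetry enters the proof only through (U1), (U2) and, for a negative signal, symmetry of the noise about zero.

We do not claim sharpness when the noise is invariant only under a smaller group, such as the sign-flipping group. Its orbit may then miss the open set on which the test accepts, so the power can reach one below the threshold.

## A Proofs

For unit vectors $\iota$ and $v$, we have $\|x-\mu v\|^2-\|x-\mu\iota\|^2=2\mu(\iota'x-v'x)$. So, if $\mu>0$ and $x\in\Sigma$,
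$$v'x\ge\iota'x\iff\|x-\mu v\|\le r. \tag{1}$$

### A.1 Proof of Theorem 1

The test is nondecreasing in $\alpha$, so we may take $\alpha=1/|\mathcal S|$. In the two-sided case we may assume $\mu\ge0$, since replacing $(\mu,\iota)$ by $(-\mu,-\iota)$ changes neither the data nor $T$. Thus $\theta=\mu$ in both cases.

Let $V$ consist of the vectors $S'\iota$ with $S\in\mathcal S\setminus\{I\}$, together with their negatives in the two-sided case. Then $\delta:=\delta_{\mathcal S}=\max_{v\in V}v'\iota$, and
$$\text{the test accepts at }x\iff v'x\ge T(x)\text{ for some }v\in V. \tag{2}$$
The theorem compares $r$ with $d:=\mu\sqrt{(1-\delta)/2}$. For $\mu\ge0$, we have $2d=\min_{v\in V}\|\mu\iota-\mu v\|$.

*Sufficiency.* Suppose that $d>r$ or $d=r>0$, so that $\mu>0$. If the test accepts at $x\in\Sigma$, then $v'x\ge T(x)\ge\iota'x$ for some $v\in V$. By (1),
$$2d\le\|\mu\iota-\mu v\|\le\|\mu\iota-x\|+\|x-\mu v\|\le2r .$$
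If $d>r$, this is impossible. The test then rejects on all of $\Sigma$, which proves the first claim. If $d=r$, equality holds throughout, so $x$ is the midpoint $\mu(\iota+v)/2$. There are finitely many such midpoints, so for $n\ge2$ the power at $X_{\overline H}$ is one by (U2).

*Necessity.* Suppose that $d<r$, and choose $v\in V$ with $v'\iota=\delta$. Assume first that $\mu\ge0$ and $\delta<1$. The midpoint $\mu(\iota+v)/2$ is at distance $d<r$ from the centre of $\Sigma$. Hence the ray from it in direction $v$ meets $\Sigma$, at a point $x=\mu(\iota+v)/2+tv$ with $t>0$. There,
$$v'x=\tfrac{\mu}{2}(1+\delta)+t\;>\;\tfrac{\mu}{2}(1+\delta)+t\delta=\iota'x=T(x).$$
The last equality also holds in the two-sided case, because then $\delta\ge0$ and so $\iota'x\ge0$. The strict inequality $v'x>T(x)$ persists in a neighbourhood of $x$. By (2) and (U1), the power at $X_{\overline H}$ is below one.

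Two degenerate cases remain. If $\delta=1$, then $V$ contains $\iota$, and also $-\iota$ in the two-sided case, so the test always accepts by (2). If $\mu<0$, the test is one-sided and
$$(v-\iota)'X_{\overline H}=-\mu(1-\delta)+(v-\iota)'\overline H\varepsilon .$$
The first term is nonnegative and the second is symmetric about zero, so the test accepts with probability at least $1/2$. ∎

### A.2 Proof of Theorem 2

We apply Theorem 1 conditionally on $\mathcal G_M$. Since $r>0$, either inequality in Theorem 2 forces $\theta>0$. As $\delta_{\mathcal G_M}\le\delta_{\mathcal G}$, that inequality then holds with $\delta_{\mathcal G_M}$ in place of $\delta_{\mathcal G}$, for every sample. This proves the first claim and the "if" part of the second.

Now suppose that $\theta\sqrt{1-\delta_{\mathcal G}}<\sqrt2\,r$. The set
$$U=\big\{G\in\mathcal G\setminus\{I\}:\theta\sqrt{1-T(G\iota)}<\sqrt2\,r\big\}$$
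is open in $\mathcal G$, and it is nonempty by the definition of $\delta_{\mathcal G}$. By (U1), the first draw falls in $U$ with positive probability. On that event $\theta\sqrt{1-\delta_{\mathcal G_M}}<\sqrt2\,r$: this follows from monotonicity if $\theta\ge0$, and from $r>0$ if $\theta<0$. By Theorem 1, the conditional power is below one on that event. Its expectation is therefore below one. ∎

### A.3 Proof of Theorem 3

For $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|=k+1$, put $f_{\mathcal A}(x)=\max_{S\in\mathcal A}\|x-\mu S\iota\|$. The function $f_{\mathcal A}^2$ is strictly convex and tends to infinity with $\|x\|$, so $f_{\mathcal A}$ has exactly one minimizer. By definition, $\mu\rho_k=\min_{\mathcal A}\min_x f_{\mathcal A}(x)$. Since $\mathcal S$ is closed under transposition, (1) shows that the test accepts at $x\in\Sigma$ if and only if $f_{\mathcal A}(x)\le r$ for some $\mathcal A$.

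If $\mu\rho_k\ge r$, every such $x$ is the minimizer of some $f_{\mathcal A}$. There are finitely many of these, so the power is one by (U2).

If $\mu\rho_k<r$, choose $\mathcal A$ and $y$ with $f_{\mathcal A}(y)<r$. After a small perturbation, $y$ is not equidistant from any two distinct points of $C=\{\mu S\iota:S\in\mathcal A\}$. Let $c=\mu S_0\iota$, with $S_0\in\mathcal A$, be the point of $C$ farthest from $y$. Move from $y$ directly away from $c$, or in any direction if $y=c$, to a point $z$ with $\|z-c\|=r$. Every other point $b\in C$ satisfies
$$\|z-b\|\le\|z-y\|+\|y-b\|<\|z-y\|+\|y-c\|=r .$$

Now put $x=S_0'z$ and $\mathcal B=S_0'\mathcal A\subseteq\mathcal S$. Then $x\in\Sigma$, and each point $\mu S\iota$ with $S\in\mathcal B$ either equals $\mu\iota$ or is at distance less than $r$ from $x$. Hence $f_{\mathcal B}\le r$ on a neighbourhood of $x$ in $\Sigma$. By (U1), the power is below one. ∎

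## References

J. H. Chung and D. A. S. Fraser. Randomization tests for a multivariate two-sample problem. *Journal of the American Statistical Association*, 53:729–735, 1958.

E. Dobriban. Consistency of invariance-based randomization tests. *The Annals of Statistics*, 50(4):2443–2466, 2022.

M. Dwass. Modified randomization tests for nonparametric hypotheses. *The Annals of Mathematical Statistics*, 28:181–187, 1957.

R. W. Hamming. Error detecting and error correcting codes. *Bell System Technical Journal*, 29(2):147–160, 1950.

J. Hemerik and J. J. Goeman. Exact testing with random permutations. *TEST*, 27(4):811–825, 2018.

N. W. Koning. More power by using fewer permutations. arXiv:2307.12832, 2023.

N. W. Koning and J. Hemerik. More efficient exact group invariance testing: using a representative subgroup. *Biometrika*, 2024. doi:10.1093/biomet/asad050. arXiv:2202.00967.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

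E. L. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. *The Annals of Mathematical Statistics*, 20(1):28–45, 1949.

Z. Li, H. Zhou and Z. Zhang. Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734, 2026.

D. Slepian. Group codes for the Gaussian channel. *Bell System Technical Journal*, 47(4):575–602, 1968.

Y. Zhang and S. Vatedka. Multiple packing: lower and upper bounds. arXiv:2211.04406, 2022.
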